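# Lottery Tickets in Any Dimension: The Right Exponent is 8/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis says that a random network can be pruned, with no training, to match the accuracy of a smaller target network. The first proof (Malach et al., 2020) and its later refinements all use a network that is wider than the input dimension, unless the target is sparse. We remove this dependence and determine what removing it costs. For every bounded distribution in any dimension, and every target of width $n$ with bounded weights, a random ReLU network of width about $n\log^{8/3}(1/\epsilon)$ contains a subnetwork that is $\epsilon$-close to the target on most inputs. We also prove that the exponent $8/3$ cannot be lowered, however deep the random network is. In particular, logarithmic over-parameterization of the hidden layers is not enough in high dimension.

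## 1 Introduction

Frankle and Carbin [9] observed that random networks contain small subnetworks that train well. Ramanujan et al. [19] conjectured that a large enough random network even contains a subnetwork that is accurate without training. Malach, Yehudai, Shalev-Shwartz and Shamir [15] proved this. For a ReLU target of width $n$ and depth $l$ on $\mathbb R^d$, they prune a random network of width $\mathrm{poly}(d,n,l,1/\epsilon)$ to error $\epsilon$.

They also point to a weakness of their bound. The parameters $n$ and $l$ measure the size of the target, but $d$ is a property of the data and may be far larger. They remove the dependence on $d$ only for targets with a sparse first layer. Later work reduced the width to $O(\max\{d,n\}\log(dnl/\epsilon))$ [18], which is still linear in $d$.

In this work we find the best width that does not depend on $d$. As in the original conjecture, we measure accuracy on an input distribution. First, we show that width $n\log^{8/3+o(1)}(1/\epsilon)$ suffices for every distribution, with no sparsity assumption. Second, we show that width $n\log^{8/3-o(1)}(1/\epsilon)$ is necessary. The lower bound holds even if everything after the first layer is replaced by an arbitrary function. Both results are in the model of [15, 18]: weights uniform on $[-1,1]$ and no biases.

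The exponent comes from the initialization. If $U$ is the positive part of a random weight, then $\mathbb E[U^2]/\mathbb E[U]^2=8/3$.

### 1.1 Related Work

**Strong lottery tickets.** Orseau et al. [17] and Pensia et al. [18] made the dependence on $\epsilon$ logarithmic. The latter introduced Lueker's subset-sum theorem [14] to this problem, and we use it as well. Subsequent papers reduce the depth [4], control the sparsity of the ticket [16] and treat quantized weights [12]. These constructions reserve separate neurons for each input coordinate. In return they approximate the target on all inputs at once, which is a stronger guarantee than ours.

**Lower bounds.** A counting argument in [18] shows that two-layer networks need width $\Omega(d\log(1/\epsilon))$ to approximate linear maps on $\mathbb R^d$. Bounds polynomial in $1/\epsilon$ are known for removing whole neurons from a two-layer network [8]. We know of no published super-logarithmic lower bound for unrestricted weight pruning at arbitrary depth.

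**Information lost by a ReLU layer.** A ReLU layer can be inverted only if enough neurons are active on every input [3], which requires width $2d$ [7]. We need to recover only a few linear functions of the input, and only with high probability. This is the guarantee of randomized sketching, from which we take the use of random signs and medians [2].

### 1.2 Notations

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le1\}$ and $\sigma(a)=\max\{a,0\}$. A network of depth $l$ is a function $x\mapsto W^{(l)}\sigma(\cdots\sigma(W^{(1)}x))$ with scalar output. Its width is the size of its largest hidden layer. A *target* is a network of depth at least two whose matrices have spectral norm at most $1$. A *random network* has independent weights, uniform on $[-1,1]$. A *weight-subnetwork* replaces each $W^{(i)}$ by $B^{(i)}\odot W^{(i)}$ for a binary mask $B^{(i)}$.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Logarithms are natural unless marked, and the constants $c,C>0$ may change from line to line.

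## 2 Approximating ReLU Networks with Dimension-Free Width

Our first result removes the input dimension from the width.

**Theorem 2.1.** *For every $\eta\in(0,1)$ there is $C$ such that the following holds. Fix $\epsilon,\delta\in(0,1)$, a target $F$ of width $n$ and depth $l$, and a distribution $\mathcal D$ over $\mathcal X$. Let $L=\log\frac{3nl}{\epsilon\delta}$. There is an architecture with*
$$\text{width}\le C\,n\,L^{8/3+\eta}\log\tfrac{2n}{\delta},\qquad \text{depth}\le 2l+C\log(2L),$$
*such that, with probability at least $1-\delta$, a random network with this architecture has a weight-subnetwork $\widetilde G$ satisfying*
$$\mathbb P_{x\sim\mathcal D}\big[\,|\widetilde G(x)-F(x)|>\epsilon\,\big]\le\delta .$$

**Remark 2.2.** The masks are chosen by a randomized rule that does not look at $\mathcal D$. Taking $\delta=\epsilon$, width $O(n\log^{11/3+\eta}(3nl/\epsilon))$ matches the target's risk up to $O(\epsilon)$, for any bounded Lipschitz loss.

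The proof is in Appendix A. Here is an informal outline.

Take a block of $m\approx\log(1/\epsilon)$ first-layer neurons. By solving one subset-sum problem per input coordinate, we can make their pruned weight vectors add up to a prescribed vector $\zeta$. If all $m$ neurons are active on $x$, their outputs add up to $\langle\zeta,x\rangle$. For uncorrelated neurons this has probability $2^{-m}$, which is too small to use.

We therefore correlate them. Draw random signs $\xi\in\{\pm1\}^d$, and in coordinate $t$ keep nearly all weights of sign $\xi_t$ and no others. Since $\mathbb E U=1/4$ and $\mathrm{Var}\,U=5/48$, each pre-activation on a unit input is about $\langle\xi,x\rangle/4$ plus noise of variance $5/48$. All $m$ are positive once $\langle\xi,x\rangle$ exceeds $\sqrt{(10/3)\log m}$, which has probability about $m^{-5/3}$.

Two blocks with the same $\xi$, whose sums differ by a target row $w$, then reveal $\langle w,x\rangle$. Trying $m^{5/3}$ sign vectors takes $m^{8/3}$ neurons. To handle the failed trials, we add mirrored blocks that bound the error of each trial. Every trial then gives a lower bound on $\langle w,x\rangle$, and the later layers take the maximum.

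## 3 Optimality of the Exponent at Every Depth

The next theorem shows that no other construction does better.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is $C$ such that the following holds. Suppose that $L=\log(1/\epsilon)\ge(C\log 2n)^C$ and $d\ge(nL)^C$. There are a depth-two target $F$ of width $n$ and a distribution $\mathcal D$ over $\mathcal X$ with this property. Let*
$$k\le nL^{8/3-\eta}$$
*and draw $W$ uniformly from $[-1,1]^{k\times d}$. With probability at least $0.99$, for every mask $B$ and every measurable $H:\mathbb R^k\to\mathbb R$,*
$$\mathbb P_{x\sim\mathcal D}\big[\,|H(\sigma((B\odot W)x))-F(x)|>\epsilon\,\big]>\tfrac14 .$$

Thus for fixed $n$, $l$ and $\delta\le1/4$, the least width that works in all dimensions is $\log^{8/3+o(1)}(1/\epsilon)$. The factor $n$ also matches, as long as $\log(nl/\delta)=\log^{o(1)}(1/\epsilon)$.

**Remark 3.2.** Both $B$ and $H$ may depend on $W$, $F$ and $\mathcal D$. Some lower bound on $d$ is needed, because of the upper bound in [18]. The distribution $\mathcal D$ is a truncated Gaussian on a subset of the coordinates.

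The proof is in Appendix B, and has three ingredients.

1. Accuracy at $x$ forces a nearly exact linear relation between the target's weights and those of the neurons active on $x$.
2. Pruning can create only about one such relation per $L$ neurons. Relations are therefore large, and their supports are easy to guess.
3. Pruning can give large groups of neurons a shared signal worth only $3/8$ of their variance.

A neuron whose signal is not unusually large is switched off by the remaining noise with probability well above $1/L$. Such neurons cannot sustain a relation. Only about an $L^{-5/3}$ fraction of the neurons have a large signal, and about $nL$ of them are needed.

## 4 Discussion/Future Work

The input dimension can be removed from the width of the random network without any sparsity assumption. The over-parameterization factor then becomes $\log^{8/3}(1/\epsilon)$, and depth does not reduce it.

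Several questions remain. We do not know whether the factor $\log(1/\delta)$ or the $O(\log L)$ additional layers in Theorem 2.1 are needed. Theorem 3.1 assumes that the first layer has no biases, and we expect biases to lower the exponent. We also expect other initializations to give other exponents, which would offer a way to compare them for pruning.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

[2] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[3] J. Bruna, A. Szlam, Y. LeCun. Signal recovery from pooling representations. arXiv:1311.4025.

[4] R. Burkholz. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.

[5] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.

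[6] A. da Cunha, E. Natale, L. Viennot. Proving the strong lottery ticket hypothesis for convolutional neural networks. *ICLR*, 2022.

[7] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237.

[8] D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.

[9] J. Frankle, M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. *ICLR*, 2019.

[10] D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.

[11] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. *SODA*, 2024.

[12] A. Kumar, E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

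[14] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.

[15] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.

[16] E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754.

[17] L. Orseau, M. Hutter, O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020.

[18] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

[19] V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi, M. Rastegari. What's hidden in a randomly weighted neural network? *CVPR*, 2020.

[20] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

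[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Section 2

We use Lueker's theorem [14, Corollary 2.5] in the form stated in [18]. Let $X_1,\dots,X_r$ be independent and uniform on $[-1,1]$, with $r\ge C\log(2/\kappa)$. Then with probability at least $1-\kappa$, every point of $[-\frac12,\frac12]$ is within $\kappa$ of a subset sum of the $X_i$.

Let $\theta\in(0,1/10)$ be a small constant, chosen in Lemma A.3 as a function of $\eta$. Put $\mu=\frac14-\frac{\theta^2}2$. Throughout, $0<\kappa\le\theta^2/4$ and $m=\lceil C_\theta\log(1/\kappa)\rceil$ for a large constant $C_\theta$.

We begin with the weights that leave a single input coordinate.

**Lemma A.1.** *Let $|z-\mu m|\le1$, let $\omega$ be uniform on $[-1,1]^m$, and let $U_i=\sigma(\omega_i)$. There are random $b\in\{0,1\}^m$ and $a\in[0,1]^m$ such that $\sum_ia_i=z$ and, for every $i$,*
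$$\mathbb E a_i=\mathbb E[b_i\omega_i]=z/m,\qquad \mathbb E(a_i-b_i\omega_i)^2\le\kappa,\qquad \mathbb E|a_i-U_i|\le\theta^2 .$$

*Proof.* Let $r=\lceil C\log(4m/\kappa)\rceil\le\theta^2m/8$. By Hoeffding's inequality, $\sum_iU_i\ge z+r+1$ except with probability $\kappa/(2m)$.

Reserve the first $r$ positive weights and attach independent random signs to them. The subset sums of the signed weights are those of the unsigned weights, shifted by $-s$. Here $s\in[0,r]$ is the total of the weights that received a minus sign. So, except with probability $\kappa/(2m)$, every point of $[s-\frac12,s+\frac12]$ is within $\kappa$ of a subset sum of the reserved weights.

Let $z'=z\pm2\kappa$. Add unreserved positive weights one at a time until their sum is within $\frac12$ of $z'-s$. Then add reserved weights to come within $\kappa$ of $z'$. If either exceptional event occurs, take $b=0$.

The expectation of $\sum_ib_i\omega_i$ is at least $z$ for one choice of $z'$ and at most $z$ for the other. Randomize between the two so that it equals $z$.

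Choose $a\in[0,1]^m$ with sum $z$ and $\|a-b\odot\omega\|_1=|z-\sum_ib_i\omega_i|$. This distance has expectation at most $4\kappa$. Run the whole procedure after a uniformly random permutation of the coordinates, so that they become exchangeable. Both means are then $z/m$, and $\mathbb E|a_i-b_i\omega_i|\le4\kappa/m\le\kappa$. This gives the second claim, since $|a_i-b_i\omega_i|\le1$. Finally $b_i\omega_i\le U_i$, so $\mathbb E|a_i-U_i|\le\kappa+\frac14-\frac zm\le\theta^2$. ∎

Let $\zeta\in\mathbb R^d$ satisfy $\big||\zeta_t|-\mu m\big|\le1$ for all $t$. A *block for $\zeta$* is a set of $m$ first-layer neurons, pruned as follows. Independently for each $t$, apply Lemma A.1 with $z=|\zeta_t|$ to the weights leaving coordinate $t$, multiplied by $\mathrm{sign}(\zeta_t)$.

Fix $x\in\mathcal X$. Let $y_i$ be the pre-activations of the block, and define the *ideal* pre-activations $\tilde y_i=\sum_t\mathrm{sign}(\zeta_t)a_{it}x_t$. The difference $y_i-\tilde y_i$ is a sum of independent centered terms, and $\sum_i\tilde y_i=\langle\zeta,x\rangle$. Hence
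$$\mathbb E(y_i-\tilde y_i)^2\le\kappa,\qquad \sum_i\sigma(\tilde y_i)=\langle\zeta,x\rangle+\sum_i\sigma(-\tilde y_i).\tag{1}$$
We call $\sum_i\sigma(\tilde y_i)$ the *ideal output* of the block.

The outline in Section 2 treated the noise as Gaussian. The following inequality lets us handle every input. Let
$$M(u)=\mathbb Ee^{uU}=\tfrac12+\tfrac{e^u-1}{2u}.$$

**Lemma A.2.** *For all $u>0$ we have $M(u)^{-5/3}+M(-u)^{-5/3}\ge2$.*

*Proof.* Write $M(u)=1+p$ and $M(-u)=1-q$, with $p,q>0$. Expanding gives
$$4u^2\big(pq-\tfrac38(p-q)\big)=2-2\cosh u+\tfrac u2\sinh u+\tfrac{u^2}2=\sum_{j\ge3}\frac{(j-2)u^{2j}}{(2j)!}\ge0 .$$
So $\frac1q\le\frac1p+\frac83$. Define $s\in(0,\frac14)$ by $1+p=\frac{1-s}{1-4s}$. The last inequality becomes $1-q\le\frac{1+s}{1+4s}$.

The sum in the lemma is therefore at least $\varphi(-s)+\varphi(s)$, where $\varphi(s)=\big(\frac{1+4s}{1+s}\big)^{5/3}$. We have $\varphi'(s)=5(1+4s)^{2/3}(1+s)^{-8/3}$. Thus $\varphi'(s)\ge\varphi'(-s)$ is equivalent to $\operatorname{artanh}(4s)\ge4\operatorname{artanh}(s)$, which holds on $[0,\frac14)$ by convexity. It follows that $\varphi(s)+\varphi(-s)\ge2\varphi(0)=2$. ∎

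Next we bound the probability that random signs make a whole block active.

**Lemma A.3.** *Let $\theta$ be small enough and $N$ large enough in terms of $\eta$. Fix $x,w\in\mathcal X$ and draw $\xi$ uniformly from $\{\pm1\}^d$. With probability at least $N^{-5/3-\eta/2}$, each neuron of a block for $\mu m\xi$ or for $\mu m\xi+w$ satisfies $\mathbb P[\tilde y<0\mid\xi]\le1/N$.*

*Proof.* By dropping coordinates and flipping signs, assume that every $x_t>0$. Then $\tilde y=\sum_t\xi_ta_tx_t$. Given $\xi$, the $a_t$ are independent, with mean $\mu$ in the first block and $\mu+\xi_tw_t/m$ in the second. All constants $C,c$ in this proof are universal.

For $\lambda>0$ put
$$u_t=\lambda x_t,\qquad Y_t=-\log M(-\xi_tu_t),\qquad S=\sum_tY_t,\qquad v=\sum_t\min\{u_t^2,1\}.$$

*A Chernoff bound.* Condition on $\xi$ and omit the index $t$. We have
$$\log\mathbb Ee^{-\xi ua}+Y\le\frac{\mathbb E[e^{-\xi ua}-e^{-\xi uU}]}{M(-\xi u)} .$$
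We bound the right side in three cases, using $\mathbb E|a-U|\le\theta^2$.

- Let $u\le1$. The function $a\mapsto e^{-\xi ua}+\xi ua$ is $Cu^2$-Lipschitz on $[0,1]$, and $1/M(-\xi u)=1+O(u)$. The bound is $-\xi u(\mathbb Ea-\frac14)+C\theta^2u^2\le\frac{\theta^2}2\xi u+u|w_t|+C\theta^2u^2$.
- Let $u>1$ and $\xi=1$. The difference $e^{-ua}-e^{-uU}$ is positive only if $a<U$, and is then at most $1-a/U$ by convexity. Splitting at $U=\theta$ bounds its mean by $2\theta$. As $M\ge\frac12$, the bound is $4\theta$.
- Let $u>1$ and $\xi=-1$. The numerator is at most $\theta^2ue^u$ and $M(u)\ge e^u/(2u)$. The bound is $2\theta^2u^2$.

Summing over $t$ and using $\|w\|_2\le1$, we get for both blocks
$$\log\mathbb P[\tilde y<0\mid\xi]\le-S+\sqrt v+C\theta Z,\tag{2}$$
where
$$Z=v+\Big|\sum_{u_t\le1}\xi_tu_t\Big|+\sum_{u_t>1}u_t^2\,\mathbf 1[\xi_t=-1].$$

*A change of measure.* Let $\mathbb Q$ be the product law on signs with $\mathbb Q(\xi_t)\propto e^{5Y_t/3}$. By Lemma A.2, each normalizer $\mathbb E_{\mathbb P}e^{5Y_t/3}$ is at least $1$. Hence $d\mathbb P/d\mathbb Q\ge e^{-5S/3}$.

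From $e^{u/4}\le M(u)\le e^u$ and $\max\{\frac12,e^{-u}\}\le M(-u)\le1$ we obtain
$$c\min\{u_t,1\}\le\mathbb E_{\mathbb Q}\xi_t\le Cu_t,\qquad \mathbb Q[\xi_t=-1]\le e^{-5u_t/12},\qquad \mathbb E_{\mathbb Q}Y_t^2\le C\min\{u_t^2,1\}.$$
Moreover, $\frac53\mathbb E_{\mathbb Q}Y_t$ equals the relative entropy of the tilted sign plus the logarithm of the normalizer. By Pinsker's inequality it is at least $(\mathbb E_{\mathbb Q}\xi_t)^2/2$. Writing $h=\mathbb E_{\mathbb Q}S$, we conclude that
$$v\le Ch,\qquad \mathrm{Var}_{\mathbb Q}S\le Ch,\qquad \mathbb E_{\mathbb Q}Z\le C(h+1).$$

The number $h$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to0$ and to $d\log2$ as $\lambda\to\infty$. Let $h^*=(1+\eta/4)\log N$.

If $d\log2\le h^*$, then all signs are positive with probability at least $e^{-h^*}$. In that case $\tilde y\ge0$, and we are done.

Otherwise choose $\lambda$ with $h=h^*$. With $\mathbb Q$-probability at least $\frac12$, we have $|S-h|\le C\sqrt h$ and $Z\le Ch$. On this event the right side of (2) is at most $-h+C\sqrt h+C\theta h\le-\log N$. Its $\mathbb P$-probability is at least $\frac12e^{-\frac53(h+C\sqrt h)}\ge N^{-5/3-\eta/2}$. ∎

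All later layers receive non-negative inputs. As in [6], keeping only positive weights then makes a ReLU act linearly.

**Lemma A.4.** *Let $A\in[-1,1]^{p\times q}$. Consider a random two-layer network with $q$ inputs, $p$ outputs and at least $Cp\log(2pq/\kappa)$ hidden neurons. With probability at least $1-\kappa$, it can be pruned to compute $x\mapsto A'x$ for all $x\ge0$, where $\|A'-A\|_{\max}\le\kappa$.*

*Proof.* Give each output its own share of the hidden neurons, and remove all negative incoming weights. Fix an input and an output. The products of the weights along the paths between them are i.i.d., and their law dominates a constant multiple of the uniform law on $[-\frac12,\frac12]$.

Except with probability $\kappa/(2pq)$, these products contain four groups of $C'\log(8pq/\kappa)$ independent uniform samples. By Lueker's theorem, each group approximates a quarter of the required entry of $A$. We select the subsets by pruning incoming weights, which affects no other entry. A union bound over the entries finishes the proof. ∎

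**Proof of Theorem 2.1.** We give a randomized pruning rule that fails with probability at most $\delta^2$ on each fixed $x\in\mathcal X$. The theorem then follows from Fubini's theorem and Markov's inequality. Take $\kappa=e^{-C_0L}$ with $C_0=C_0(\eta)$ large, so that $m=O(L)$.

*One trial.* Let $w$ be a row of the target's first layer, and let $J=\lceil10\log m\rceil$. Draw $\xi$ and put $\zeta=\mu m\xi+w$. On fresh neurons, build

- $J$ blocks for $\zeta$, with ideal outputs $A_1,\dots,A_J$;
- $J$ blocks for $-\zeta$, with ideal outputs $E_1,\dots,E_J$;
- one block for $\mu m\xi$, with ideal output $A_0$.

The value of the trial is
$$\min_{1\le j\le J}A_j-\sum_{j=1}^JE_j-A_0 .$$

By (1), the $2J$ variables $A_j-\langle\zeta,x\rangle$ and $E_j$ are non-negative and i.i.d. given $\xi$. So, except with probability $2^{-J}$, some $j$ has $A_j-\langle\zeta,x\rangle\le E_j$. Also $A_0\ge\langle\mu m\xi,x\rangle$. Hence the value exceeds $\langle w,x\rangle$ with probability at most $2^{-J}$.

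The value equals $\langle w,x\rangle$ if the ideal pre-activations are all non-positive in the blocks for $-\zeta$ and all non-negative in the others. Apply Lemma A.3 with $N=2(2J+1)m$, and take a union bound over the neurons. This event has probability at least $p_0=\frac12N^{-5/3-\eta/2}$.

*Amplification.* The maximum of $R=\lceil3/p_0\rceil\le m^3$ independent trials equals $\langle w,x\rangle$ with probability at least $1-e^{-3}-R2^{-J}\ge0.9$. Take the median of $O(\log(2n/\delta))$ independent maxima, and do this for each of the $n$ rows. All medians are then correct with probability at least $1-\delta^2/3$. The number of first-layer neurons is
$$k=O\big(nRJm\log(2n/\delta)\big)=O\big(nL^{8/3+\eta}\log(2n/\delta)\big).$$

*The later layers.* One layer computes the $k/m$ block outputs. After that, carry each real number $a$ as the pair $(\sigma(a),\sigma(-a))$. Sums, differences, minima and maxima of two numbers take at most two ReLU layers, with entries in $\{0,\pm1\}$ and at most four non-zero entries per row.

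Use binary trees for the trials and the maxima, and a sorting network of logarithmic depth [1] for the medians. This takes depth $O(\log m)$ and width $O(k/m)$. The product of the $\ell_\infty$ operator norms of these layers is $m^{O(1)}$. Feed the positive parts of the medians to layers $2,\dots,l$ of the target. When all medians are correct, the resulting network maps $\sigma(\tilde y)$ to $F(x)$.

Implement each of its layers by Lemma A.4. This takes width $O((k/m)\log(k/\kappa))=O(k)$ and total depth $2l+O(\log m)$. It fails with probability $O((l+\log m)\kappa)\le\delta^2/3$.

Each operator norm changes by $O(k\kappa)$. By telescoping, using the pruned layers and the true pre-activations changes the output by at most
$$(kl)^{O(1)}\big(\kappa\|\tilde y\|_\infty+\|y-\tilde y\|_\infty\big).$$
Given $\xi$, a neuron in a block for $\zeta$ has ideal mean $\langle\zeta,x\rangle/m$ and variance at most $1$. So $\mathbb E\tilde y_i^2\le2$. Together with (1), this shows that the last display has expectation at most $(kl)^{O(1)}\sqrt\kappa\le\epsilon\delta^2/3$, for $C_0$ large. It therefore exceeds $\epsilon$ with probability at most $\delta^2/3$. ∎

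## B Proofs of Section 3

We use three standard results.

- **Decoupling** [5, Theorem 1]. Let $N$ be a centered Gaussian vector whose covariance satisfies $\Sigma\preceq p\,\mathrm{diag}(\Sigma)$. Then $\mathbb P[\forall i:N_i\in A_i]\le\prod_i\mathbb P[N_i\in A_i]^{1/p}$.
- **Dual Sudakov inequality** [13, Section 3.3]. For any norm on a Euclidean space, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|/u)^2)$ norm balls of radius $u$. Here $g$ is standard Gaussian.
- **Dudley's inequality** [21, Theorem 8.1.6]. Let a process have sub-Gaussian increments with respect to a metric with covering numbers $\mathcal N(u)$ and diameter $\Delta$. With probability at least $1-2e^{-t^2}$, its oscillation is at most $C\big(\int_0^\Delta\sqrt{\log\mathcal N(u)}\,du+t\Delta\big)$.

**Setup.** Extra neurons can be masked, so assume $k=\lfloor nL^{8/3-\eta}\rfloor$. Put
$$K=k+n,\qquad \ell=\log K,\qquad D=K^{20}\le d .$$
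The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in $n$ and $\epsilon$, as the constant in Theorem 3.1 grows. In particular $\ell=L^{o(1)}$. Fix $\theta\in(0,1/8)$ so small that
$$(1-3\theta)\,\frac{5/8-\theta}{3/8+\theta}\ge\frac53-\frac\eta4 .\tag{3}$$

The target and the distribution use only the first $D$ coordinates. Let $g$ be standard Gaussian in $\mathbb R^D$. The input is $x=g/(2\sqrt D)$, replaced by $0$ if it lies outside $\mathcal X$.

Let $\Omega$ be uniform on $[-1,1]^{K\times D}$. Its first $k$ rows are the network's weights, and its last $n$ rows $v_{k+1},\dots,v_K$ are the *target rows*. Set
$$F(x)=\frac1{\sqrt n}\sum_{j>k}\sigma\big(\langle v_j,x\rangle/\sqrt D\big).$$
We show that the conclusion holds with probability $1-o(1)$ over $\Omega$. Fubini's theorem then gives a fixed target.

Call a masked row *wide* if it keeps at least $D/(2K)$ entries. By Hoeffding's inequality, the following hold with probability $1-o(1)$.

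- The Gram matrix of the target rows is within $D/K$ of $\frac D3I$ in operator norm. In particular, $F$ is a target.
- Each row has at most $D/(4K)$ entries of magnitude below $1/(8K)$. So every wide row has norm at least $K^8$.

We need two further properties of $\Omega$, each holding for all masks at once. The first limits the linear dependence that pruning can create.

**Lemma B.1.** *With probability $1-o(1)$, for every mask, any $s$ wide rows scaled to unit length have Gram determinant at least $e^{-C\ell^2s}$.*

*Proof.* Order the rows by increasing number of kept entries, breaking ties by index. Let $\Delta_i$ be the distance of the $i$-th unit row from the span of the earlier ones. The determinant is $\prod_i\Delta_i^2$.

Fix a mask and a power of two $N\in[D/(4K),D]$. Consider a row whose number of entries lies in $[N,2N)$, and condition on the earlier rows. If $\Delta_i\le t$, its entries lie within $t\sqrt{2N}$ of a fixed subspace of dimension at most $K$. Their density is at most $3^{2N}$ times the standard Gaussian density, so this has probability at most $C^Nt^{N-K}$. Hence the conditional expectation of $\Delta_i^{-N/2}$ is at most $C^N$.

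By Markov's inequality, the product of the $\Delta_i$ over these rows is below $e^{-C'\ell s}$ with probability at most $C^{Ns}e^{-C'\ell Ns/2}$. This event involves at most $s$ rows, each with fewer than $2N$ entries. There are $e^{O(\ell Ns)}$ ways to choose such rows and their masks. For $C'$ large, a union bound covers all these choices and all $N$ and $s$. Multiplying over the $O(\ell)$ values of $N$ gives the claim. ∎

The second property limits the correlation that pruning can create. The chaining argument follows [20].

**Lemma B.2.** *Let $\beta=C\ell^3/\theta^2$ with $C$ large. With probability $1-o(1)$ the following holds. For every masked matrix $V=B\odot\Omega$ with $\|V\|_F\ge K^8$, and every orthogonal projection $\Pi$ on $\mathbb R^K$ whose diagonal entries are at most $4/\beta$,*
$$\|\Pi V\|_F^2\le\big(\tfrac38+\tfrac\theta2\big)\|V\|_F^2 .$$

*Proof.* Let $\psi(z,\omega)=\sigma(2z\omega-\frac38\omega^2)$. For $\omega$ uniform on $[-1,1]$,
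$$\mathbb E\psi(z,\omega)=\begin{cases}\frac{128}{27}|z|^3,&|z|\le\frac3{16},\\[2pt] \frac{|z|}2-\frac1{16},&|z|\ge\frac3{16}.\end{cases}$$
In both cases this is at most $z^2$. For a matrix $Z$, let
$$\Xi(Z)=\sum_{i,t}\big(\psi(Z_{it},\Omega_{it})-\mathbb E_\omega\psi(Z_{it},\omega)\big).$$
Each $V_{it}$ is either $0$ or $\Omega_{it}$. So $Z=\Pi V$ satisfies
$$\|Z\|_F^2=2\langle Z,V\rangle-\|Z\|_F^2\le\tfrac38\|V\|_F^2+\Xi(Z).\tag{4}$$

Let $\mathcal Z_R$ be the set of all $\Pi Y$ with $\Pi$ as in the lemma, $\|Y\|_F\le R$ and $\|Y\|_{\max}\le1$. Its members have entries bounded by $\sqrt K$. We have $\Xi(0)=0$ and $|\partial_z\psi|\le11|z|$. By Hoeffding's inequality, $\Xi$ has sub-Gaussian increments on $\mathcal Z_R$ with respect to $CR\|Z-Z'\|_{\max}$.

To cover $\mathcal Z_R$ in the max norm, take a net of the projections in operator norm, and apply the dual Sudakov inequality to the range of each. A Gaussian matrix $\Gamma$ has $\mathbb E\|\Pi\Gamma\|_{\max}\le C\sqrt{\ell/\beta}$. So for $u\ge1/D$,
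$$\log\mathcal N(u)\le CK^2\ell+\frac{CR^2\ell}{\beta u^2}.$$
For $u<1/D$, a grid gives $\log\mathcal N(u)\le KD\log(CK/u)$. Dudley's inequality now shows that, with probability at least $1-2e^{-K}$,
$$\sup_{\mathcal Z_R}\Xi\le CR\big(R\ell^{3/2}/\sqrt\beta+K^2\big).$$
For $R\ge K^8$ this is at most $\theta R^2/8$. Take a union bound over powers of two $R\in[K^8,2\sqrt{KD}]$, and apply (4) with $\|V\|_F\le R\le2\|V\|_F$. ∎

From now on, fix an $\Omega$ with all these properties, a mask on its first $k$ rows, and a function $H$. Let $v_1,\dots,v_K$ be the resulting rows. The only remaining randomness is in $g$. Call row $i$ *active* if $\langle v_i,g\rangle>0$.

We first dispose of rows with few entries. While some row has a positive number, smaller than $D/(2K)$, of entries in the remaining columns, delete the columns containing those entries. This removes fewer than $D/2$ columns. Let $I$ be the set of rows that are still non-zero; it contains all target rows. For $i\in I$, let $u_i$ be the restricted row scaled to unit length. The restricted rows are wide, so Lemma B.1 applies to the $u_i$.

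A *relation of size $s$* is a pair $T^+\subseteq T\subseteq I$ with $|T|=s\ge1$ and $|T^+|\ge s/2$, for which some coefficients $b_i$ satisfy
$$\Big\|\sum_{i\in T}b_iu_i\Big\|\le1,\qquad |b_i|>e^{L/(5\ell)}\ \text{ for all }i\in T^+ .$$
It is *alive* at $g$ if all rows in $T$ are active and $T^+$ contains every active target row.

**Lemma B.3.** *If the error is at most $\epsilon$ with probability at least $3/4$, then some relation is alive with probability at least $1/5$.*

*Proof.* Divide $\mathbb R^D$ into cells according to the set of active rows. In each cell, take the sum of the active target rows, and let $z$ be its component orthogonal to the active network rows.

With probability $1-o(1)$, we have $\|g\|\le2\sqrt D-1$ and $|\langle v_i,g\rangle|\ge\|v_i\|/K^2$ for all $i$. Let $\mathcal A$ be the set of such $g$ at which the error is at most $\epsilon$ and $\|z\|>\sqrt\epsilon$.

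Put $\Delta=5D\sqrt{n\epsilon}$. Within each cell, translate $\mathcal A$ by $j\Delta z/\|z\|$, for $j=0,\dots,\lfloor1/(D\Delta)\rfloor$. The translates stay in the cell and leave the output of the first layer unchanged. Each step raises $F$ by $\Delta\|z\|/(2D\sqrt n)>2\epsilon$, so the translates are disjoint. The Gaussian density changes by a factor of at most $2$. Hence $\mathbb P[\mathcal A]\le2D\Delta=o(1)$.

Some target row is active with probability at least $\frac12$. So with probability at least $\frac14-o(1)$, some target row is active and $\|z\|\le\sqrt\epsilon$. Restricting $z$ to the remaining columns gives $\|\sum_i\alpha_iu_i\|\le e^{-L/2}$. Here $\alpha$ is supported on active rows, and $\alpha_j\ge1$ for each active target row.

Let $t_r=e^{-rL/(4\ell)}$ and $T_r=\{i:|\alpha_i|\ge t_r\}$. Since $T_0\neq\emptyset$, some $r\le\log_2K$ has $|T_{r+1}|\le2|T_r|$. For this $r$ we have $t_{r+1}\ge e^{-L/2}$. Take $T^+=T_r$, $T=T_{r+1}$ and $b_i=\alpha_i/(2Kt_{r+1})$. The sum over $T$ has norm at most $1$. On $T^+$ we have $|b_i|\ge e^{L/(4\ell)}/(2K)>e^{L/(5\ell)}$. ∎

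Next we show that relations are large and easy to guess. The argument is an approximate version of random contraction for counting cuts [10] and codewords [11].

**Lemma B.4.** *There is $\nu=O(\ell^4/L)$ such that every relation has size at least $1/\nu$. Moreover, for every $s$ there is a random set $S\subseteq I$, independent of $g$, such that each relation of size $s$ satisfies*
$$\mathbb P[T^+\subseteq S\subseteq T]\ge e^{-12\nu\ell s}.$$

*Proof.* Let $\tau=e^{-L/(20\ell^2)}$. The *core* of a set $A\subseteq I$ consists of those $i\in A$ for which $u_i$ is within $\tau$ of the span of $\{u_j:j\in A\setminus\{i\}\}$.

Deleting a core element multiplies the Gram determinant by at least $\tau^{-2}$, and the determinant never exceeds $1$. By Lemma B.1, at most $\nu|A|$ such deletions can be made in succession, where $\nu=C\ell^4/L$. For a relation, $T^+$ lies in the core of $T$. Hence $\nu|T|\ge1$.

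To generate $S$, start with $A=I$. Repeat the following round while $|A|>4s$.

1. Put $N=|A|$.
2. While the core of $A$ has more than $N/2$ elements, delete a uniformly random one from $A$.
3. Replace $A$ by its core.

When $|A|\le4s$, delete a uniformly random subset of $A$ among those of size at most $4\nu s$. Let $S$ be the core of what is left.

Fix a relation of size $s$. A deletion in step 2 avoids $T$ with probability at least $1-2s/N\ge e^{-4s/N}$. There are at most $\nu N$ deletions per round and at most $\log_2K$ rounds. So all of them avoid $T$ with probability at least $e^{-6\nu\ell s}$.

At the end, deleting core elements outside $T$ until none remain takes at most $4\nu s$ steps. We pick exactly this subset with probability at least $(K+1)^{-4\nu s}\ge e^{-6\nu\ell s}$. When both events occur, $S\subseteq T$.

It remains to check that $T^+$ survives. Suppose that $\|\sum_{i\in T\cap A}b_iu_i\|\le\gamma$. Then $|b_i|\le\gamma/\tau$ for every $i\in T\cap A$ outside the core. Passing to the core therefore increases $\gamma$ by a factor of at most $1+K/\tau\le\tau^{-2}$. We start with $\gamma=1$ and pass to the core at most $2\ell$ times. Every element of $T$ that is lost thus has $|b_i|\le\tau^{-4\ell}=e^{L/(5\ell)}$, so it is not in $T^+$. ∎

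Finally, we show that a large fixed set of rows is rarely all active.

**Lemma B.5.** *There is an event $\mathcal E$ of probability $1-o(1)$ such that, for every fixed $S\subseteq I$ with $|S|\ge nL^{1-\eta/3}$,*
$$\mathbb P[\mathcal E\text{ holds and all rows in }S\text{ are active}]\le\exp\big(-|S|L^{-1+2\theta}\big).$$

*Proof.* We work with the unrestricted rows $v_i$, $i\in I$. Split them into $O(\ell)$ groups, each with norms in a range $[r,2r]$.

Let $V$ consist of some rows of one group, with all other rows set to zero. Let $\Pi$ project onto the eigenvectors of $VV^\top$ with eigenvalue above $\beta r^2$. Then $\beta r^2\Pi\preceq VV^\top$, so $\Pi_{ii}\le4/\beta$. By Lemma B.2, the rows with
$$\|(\Pi V)_i\|^2\le(\tfrac38+\theta)\|v_i\|^2$$
carry at least a $\theta/2$ fraction of $\|V\|_F^2$. They are therefore at least a $\theta/8$ fraction of the chosen rows. Declare them a *class*, remove them from the group, and repeat. This partitions $I$ into $Q=O(\ell^2/\theta)$ classes.

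Within a class, write $\langle v_i,g\rangle/\|v_i\|=X_i+N_i$, where
$$X_i=(\Pi Vg)_i/\|v_i\|,\qquad N_i=((\mathrm{Id}-\Pi)Vg)_i/\|v_i\| .$$
The Gaussian vectors $X$ and $N$ are independent, because $\Pi$ commutes with $VV^\top$. We have $\mathrm{Var}X_i\le\frac38+\theta$ and $\mathrm{Var}N_i\ge\frac58-\theta\ge\frac12$. The covariance of $N$ has operator norm at most $\beta$.

Let $h=\sqrt{2(\frac58-\theta)(1-3\theta)\log L}$, and call row $i$ *strong* if $X_i>h$. Gaussian tail bounds and (3) give
$$\mathbb P[X_i>h]\le L^{-5/3+\eta/4},\qquad \mathbb P[N_i\le-h]\ge L^{-1+3\theta-o(1)} .$$
Let $\mathcal E$ be the event that at most $nL^{1-\eta/2}$ rows are strong. Since $K\le2nL^{8/3-\eta}$, Markov's inequality gives $\mathbb P[\mathcal E]=1-o(1)$.

Some class contains at least $|S|/Q$ rows of $S$. Condition on the vector $X$ of this class. If more than $nL^{1-\eta/2}$ of its rows are strong, then $\mathcal E$ fails. Otherwise at least $|S|/(2Q)$ rows of $S$ in the class are not strong. Each of these can be active only if $N_i>-h$. Decoupling with $p=2\beta$ bounds the probability that they are all active by
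$$\exp\Big(-\frac{|S|\,L^{-1+3\theta-o(1)}}{4Q\beta}\Big).$$
As $Q\beta=L^{o(1)}$, the claim follows. ∎

**Proof of Theorem 3.1.** Let $p_s$ be the probability that $\mathcal E$ holds and some relation of size $s$ is alive. By Lemma B.3, it suffices to show that $\sum_{s\le K}p_s=o(1)$. By Lemma B.4 we may assume $s\ge1/\nu=L^{1-o(1)}$.

Draw the set $S$ of Lemma B.4. With probability at least $p_se^{-12\nu\ell s}$, all of the following hold:

- $\mathcal E$ holds and $|S|\ge s/2$;
- all rows in $S$ are active;
- the target rows in $S$ are exactly the active target rows.

We bound this probability from above for each fixed value of $S$. Note that $12\nu\ell=L^{-1+o(1)}$.

Suppose first that $s\ge2nL^{1-\eta/3}$. Lemma B.5 gives
$$p_s\le\exp\big(sL^{-1+o(1)}-\tfrac s2L^{-1+2\theta}\big)\le\exp(-L^{\theta})\le K^{-2}.$$

Suppose instead that $s<2nL^{1-\eta/3}$. Then $12\nu\ell s=o(n)$, and $s\ge L^{1-o(1)}$ forces $n\ge L^{\eta/4}$. The Gram matrix of the target rows is at most twice its diagonal. By decoupling, any given pattern of active target rows has probability at most $2^{-n/2}$. Hence
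$$p_s\le e^{o(n)}2^{-n/2}\le K^{-2}.$$

Altogether $\sum_sp_s\le1/K=o(1)$, as required. ∎
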